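# Locating the Source of Diffusion Beyond the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

How much do arrival times reveal about the source of a diffusion when the delays are not Gaussian? A timestamp is a long sum of delays, which suggests that only their mean and variance matter. We determine what does matter on trees. Every delay distribution falls on one side of a gap: either a single cascade locates the source exactly, however sparse the observers, or the localization probability is $O(\sqrt{CK/N})$ for $N$ nodes, $K$ observers and $C$ cascades. In the second case we find the exact asymptotic constant for every distribution of finite variance. It is set by an integer period and by the additive functions of the delays that can be read from their sum. Gaussian delays are the hardest case. The usual Gaussian estimator is asymptotically optimal whenever the delays have a density, but for discrete delays it can lose a factor of order $\sqrt N$.

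A total can betray its parts. Weighing a molecule roughly gives its size, while weighing it precisely can give its chemical formula, because the atomic masses are not multiples of a common unit. The time at which a message reaches an observer is also a total, made of one delay for each link crossed. Its leading digits say roughly how far the message has travelled. Whether the other digits say anything more depends on the delay distribution.

Pinto, Thiran and Vetterli [1] derived the optimal source estimator on trees for Gaussian delays. Appealing to the central limit theorem, they argued that it remains near-optimal for all delays with finite moments, provided the observers are sparse. Later work studied how the variance affects observer placement [2], found the order of the number of observers needed on a path with Gaussian delays [3], and designed estimators for other delay laws [4]. To our knowledge, the optimal performance for a general law has not been determined. In probability theory, the closest results are the zero–two law [5] and Murphy's theorem [6]: a random walk and its translate are either mutually singular at all times, or at total variation distance $O(n^{-1/2})$ after $n$ steps. Our first proposition is a dichotomy of this type. Our main result, the second proposition, goes on to find the sharp constant, with no smoothness or lattice assumption.

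We use the tree model of [1]. The source is uniform over the $N$ nodes and starts at an unknown time. The edge delays are independent with a known law $\nu$ on the real line, and they add along paths. The directions reported by the observers single out an active subtree, in which the observers are leaves. A branch without observers cannot be told from the node where it is attached. We therefore take the observers $o_1,\dots,o_K$, $K\ge2$, to be exactly the leaves of the tree. Deterministic delays would then give perfect localization.

Each of $C$ independent cascades yields a vector of time differences
$$\mathbf d=(t_2-t_1,\dots,t_K-t_1).$$
We write $P_{\rm loc}$ for the largest probability with which any estimator finds the source from these vectors. (Letting a leaf recognize that it is itself the source would change $NP_{\rm loc}$ by at most $K$.)

The first quantity attached to $\nu$ is an integer. Let $\nu_{a,b}$ be the law of a sum of $a$ independent delays minus a sum of $b$ further ones. Say that two laws *overlap* if they dominate a common nonzero measure, that is, if they are not mutually singular. The integers $j$ for which $\nu_{a+j,b-j}$ overlaps $\nu_{a,b}$ for some $a,b$ form a subgroup of $\mathbb Z$, since common parts can be convolved. The *period* $q$ is its positive generator, with $q=\infty$ if the subgroup is trivial.

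*Proposition 1 (All or Square Root):* Let $\nu$ be any law. If $q=\infty$, then $P_{\rm loc}=1$ on every tree, already for $C=1$. If $q<\infty$, there is a constant $c$, depending only on $\nu$, such that on every tree
$$P_{\rm loc}\le c\sqrt{CK/N}. \tag{1}$$

Intuitively, two observers can read the position of the source along the path between them modulo $q$, without error. Within a residue class, noise takes over. No distribution lies in between: none gives, say, $P_{\rm loc}\approx N^{-1/3}$ on a path. The proof is in Sec. S1.

We now look for the constant. From here on, the delays have mean $\mu>0$ and variance $0<\sigma^2<\infty$. Fix a *shape*: a tree with $K$ leaves and no node of degree two, whose edges, called *segments*, have lengths $\ell_i>0$. Replace segment $i$ by a path of $\lceil \ell_iL\rceil$ edges. The limit $L\to\infty$ is that of sparse observers.

A point $x$ inside segment $i$ cuts it into two *pieces*, labelled $+$ and $-$. Every other segment counts as one piece. Orient the pieces away from $x$, and let $w_\tau(x)$ be the length of piece $\tau$. When the source is in segment $i$, an edge of piece $\tau$ with delay $\theta$ adds $\theta\mathbf v_\tau$ to $\mathbf d$, where
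$$[\mathbf v_\tau]_p=\mathbb 1\{o_{p+1}\text{ is downstream of }\tau\}-\mathbb 1\{o_1\text{ is downstream of }\tau\}.$$
In particular $\mathbf v_-=-\mathbf v_+$. Advancing the source by one step transfers one edge from $-$ to $+$.

Call a family $g=(g_\tau)$ of functions in $L^2(\nu)$ *readable* if, whatever the numbers of edges in the segments (zero included), the sum
$$\sum_e g_{\tau(e)}(\theta_e)$$
is almost surely a Borel function of $\mathbf d$, the same function for all positions of the source in segment $i$. If $\mathbf Eg_+-\mathbf Eg_-=1$, this sum is, up to a known constant, an unbiased estimate of the position. Define
$$V_g(x)=\sum_\tau w_\tau(x)\operatorname{Var}g_\tau(\theta),\qquad V(x)=\inf\{V_g(x): g\text{ readable},\ \mathbf Eg_+-\mathbf Eg_-=1\}. \tag{2}$$

*Proposition 2 (Exact Localization Probability):* Suppose $q<\infty$. For a fixed shape and fixed $C$, as $L\to\infty$,
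$$P_{\rm loc}\sim\frac{q\sqrt{CL}}{N}\int\frac{dx}{\sqrt{2\pi V(x)}}. \tag{3}$$
The integral runs over the whole shape and is finite.

Thus one residue and one additive statistic exhaust what timestamps reveal, for discrete, continuous and fractal delays alike. The main step is to show that the best test between nearby sources, however irregular, has a linear part that converges to a readable family. The proof is in Sec. S2.

Some families are readable for every law, namely $g_\tau(\theta)=I_\tau\theta$ with $I_\tau=\langle\mathbf c,\mathbf v_\tau\rangle$ and $\mathbf c\in\mathbb R^{K-1}$. These $I$ are exactly the flows that are conserved away from the observers. By Thomson's principle [7], the least value of $\sum_\tau w_\tau I_\tau^2$ subject to $I_+=1$ is
$$R_i=\ell_i+R_i'+R_i''.$$
Here $R_i'$ and $R_i''$ are the effective resistances from the two ends of segment $i$ to the observers on their respective sides. Hence $V(x)\le\sigma^2R_i/(4\mu^2)$, and (3) is at least $q$ times
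$$P_{\rm Gauss}=\sqrt{\frac2\pi}\,\frac\mu\sigma\,\frac{\sqrt{CL}}N\sum_i\frac{\ell_i}{\sqrt{R_i}}. \tag{4}$$
We call $G=\lim P_{\rm loc}/P_{\rm Gauss}$ the *gain* of the law. It satisfies $G\ge q\ge1$, and it is worth a factor $G^2$ in the number of cascades.

*Proposition 3 (When the Gaussian Estimator Is Optimal):*

(a) If $\nu$, or some convolution power of it, has a nonzero absolutely continuous part, then $q=1$ and $G=1$.

(b) Let $\nu$ be purely atomic, let $a_0$ be an atom, and let $\Gamma$ be the group generated by the differences of atoms. Then $q$ is the least $j\ge1$ with $2ja_0\in\Gamma$, and is infinite if there is none. If $q<\infty$, then on every shape
$$G=q\,\frac\sigma\mu\,\gamma,\qquad \gamma=\sup_\chi\frac{\mathbf E\chi(\theta)}{\sqrt{\operatorname{Var}\chi(\theta)}}. \tag{5}$$
The supremum is over all additive maps $\chi:\mathbb R\to\mathbb R$, continuous or not, for which $\chi(\theta)$ has finite nonzero variance.

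(c) The estimator of [1], applied to the average of the $C$ vectors $\mathbf d$, succeeds with probability $O(P_{\rm Gauss})$. If $\nu$ is non-lattice, meaning not carried by any set $a+h\mathbb Z$, it succeeds with probability $\sim P_{\rm Gauss}$.

The proof is in Sec. S3. By (a), $P_{\rm Gauss}$ is the optimum for Gaussian delays, so these are asymptotically the hardest among all laws with the same mean and variance. Parts (a) and (c) prove the near-optimality claim of [1] for delays with a density. For a general non-lattice law the estimator has efficiency $1/G$.

Table 1 shows that finite moments do not keep $G$ close to one. Indeed, $q=\infty$ whenever the atoms of a discrete law are linearly independent over the rationals. Some laws without atoms also have $q=\infty$ (Sec. S3).

Table 1. Period and gain of some delay laws. The discrete laws are uniform on the listed values.

| Delay law | $q$ | $G$ |
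|---|---|---|
| Any density with finite variance | 1 | 1 |
| $\{1,2,22/7\}$ | 1 | 1 |
| $\{1,2,\pi\}$ | 1 | $\sqrt{14}\,\sigma/\mu\approx1.60$ |
| $\{1,4\}$ | 3 | 3 |
| $\{1,\sqrt2\}$ | $\infty$ | $\infty$ ($P_{\rm loc}=1$) |

Finally, we ask how accurate the clocks must be for an unbounded gain to appear.

*Proposition 4 (Effect of Clock Errors):* Consider one cascade on a path, and add to $t_2-t_1$ an independent error uniform on $[0,\varepsilon]$, where $0<\varepsilon<1$. For every law there is $c=c(\nu)$ such that
$$P_{\rm loc}\le \frac{c}{\varepsilon\sqrt N}.$$
For delays uniform on $\{1,\sqrt2\}$, this order is attained:
$$P_{\rm loc}\ge\frac{3/4}{1+12\,\varepsilon\sqrt N}.$$

The proof is in Sec. S4. Its Diophantine decoding step is familiar from interference channels [8]. The result is a tradeoff between precision and resolution, to be set beside the time–resolution tradeoff of [1]. For these delays, $B$ extra bits of clock precision improve $P_{\rm loc}$ by a factor of order $2^B$, until about $\frac12\log_2N$ bits make it of order one. With Gaussian delays, the same improvement takes $4^B$ cascades.

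In summary, the central limit theorem correctly predicts the limits of source localization on trees when the delays have a density. In general it must be corrected by the two quantities in (3). Several questions remain. For singular laws that are not purely atomic, (2) is a variational formula that we have not evaluated. The sharp constant is proved for a fixed shape, whereas (1) is uniform over trees. On graphs with cycles the route itself is random, and we do not know which gains survive.

## Supplemental Material

We write $Pf=\int f\,dP$, and $\mathrm{TV}(P,P')=\frac12\sup_{|f|\le1}(P'f-Pf)$. Constants $c$ may change from line to line.

### S1. Proof of Proposition 1

Take two observers joined by a path of $n$ edges. If the node of this path nearest to the source is at distance $k$ from the first, their time difference has law $\nu_{n-k,k}$. By the definition of $q$, these laws are mutually singular for values of $k$ that are incongruent modulo $q$. Hence $k\bmod q$ is almost surely a Borel function of $\mathbf d$.

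If $q=\infty$, then $k$ itself is determined. Any two nodes lie on a common path between leaves, so the source is determined.

Now let $q<\infty$.

*Lemma 1:* For all integers $A,B\ge0$,
$$\mathrm{TV}\big(\nu_{A+q,B}^{\otimes C},\nu_{A,B+q}^{\otimes C}\big)\le c\sqrt{\frac{C}{1+\min(A,B)}},\qquad c=c(\nu).$$

*Proof.* Choose $a,b$ and a measure $\omega$ of mass $\kappa>0$ dominated by both $\nu_{a+q,b}$ and $\nu_{a,b+q}$. Put $P=\nu_{A+q,B}$, $P'=\nu_{A,B+q}$ and $r=\lfloor\min(A,B)/(a+b+q)\rfloor$. We may assume $r\ge1$. For bounded $f$, let
$$u(y)=\int f(y+y')\,\nu_{A-a,B-b}(dy').$$

The sum with law $P$ contains $r$ disjoint blocks with law $\nu_{a+q,b}$. The conditional expectation of $f$ given a block is $u$ evaluated at the block's sum. These $r$ projections are orthogonal once centred, so Bessel's inequality gives, as in [9],
$$\int(u-Pf)^2\,d\nu_{a+q,b}\le \operatorname{Var}_Pf/r.$$
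The same holds for $P'$ and $\nu_{a,b+q}$, with the same $u$. Integrating $(Pf-P'f)^2\le2(u-Pf)^2+2(u-P'f)^2$ against $\omega$ yields
$$\kappa(Pf-P'f)^2\le\frac2r\,(\operatorname{Var}_Pf+\operatorname{Var}_{P'}f).$$

Let $p,p'$ be densities of $P,P'$. Take $f=(p-p')/(p+p')$, and put $\Delta=\int(p-p')^2/(p+p')$. The last display gives $\kappa\Delta^2\le2\Delta/r$. Hence
$$\int(\sqrt p-\sqrt{p'})^2\le\Delta\le\frac2{\kappa r}.$$
The left side is subadditive over products and bounds $\mathrm{TV}^2$ from above. ∎

The tree splits into at most $2K-3$ maximal paths whose inner nodes have degree two. Consider one with $n$ edges, and let $P_k$ be the law of the data when the source is at its position $k$. In each cascade, $\mathbf d$ is $\mathbf v_+$ times a variable of law $\nu_{k,n-k}$, plus an independent vector whose law does not depend on $k$. By Lemma 1,
$$\mathrm{TV}(P_k,P_{k+q})\le c\sqrt{\frac{C}{1+\min(k,n-k-q)}}. \tag{6}$$

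The optimal estimator has $NP_{\rm loc}=\int\max_s p_s$, where $p_s$ is the density of the data for source $s$. Apply $\max_jp_j\le p_0+\sum_j(p_{j+1}-p_j)^+$ to each residue class of each path. This gives
$$NP_{\rm loc}\le\sum_{\rm paths}\Big(q+\sum_{k=0}^{n-q}\mathrm{TV}(P_k,P_{k+q})\Big). \tag{7}$$
By (6), each term is at most $c\sqrt{Cn}$. The Cauchy–Schwarz inequality gives (1). ∎

### S2. Proof of Proposition 2

Fix segment $i$. For a vector $\mathbf m=(m_\tau)$ of nonnegative integers and independent delays $\theta_{\tau,r}$, write
$$Y_{\mathbf m}=\sum_\tau\sum_{r\le m_\tau}\theta_{\tau,r}\mathbf v_\tau,\qquad \Sigma_{\mathbf m}g=\sum_\tau\sum_{r\le m_\tau}g_\tau(\theta_{\tau,r}),$$
and let $Q_{\mathbf m}$ be the law of $Y_{\mathbf m}$. Let $\mathbf e_\tau$ be the unit vectors, and put $\mathbf z=\mathbf e_+-\mathbf e_-$.

In this notation, $g$ is readable when for each $\mathbf m$ one Borel function $U$ satisfies $U(Y_{\mathbf m+j\mathbf z})=\Sigma_{\mathbf m+j\mathbf z}g$ almost surely, for all $j$ with $\mathbf m+j\mathbf z\ge0$. The difference between two observers on opposite sides of segment $i$ shows, as in Sec. S1, that
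$$Q_{\mathbf m+j\mathbf z}\text{ and }Q_{\mathbf m+j'\mathbf z}\text{ are mutually singular unless }q\mid j-j'. \tag{8}$$

*Lower bound.* Inside a segment, $V$ is an infimum of affine functions and is finite. It is therefore concave and continuous. Fix $\eta>0$. We can choose finitely many disjoint closed intervals inside the segments, covering all but length $\eta$ of the shape, with the following property. Each carries a readable $g$ with $\mathbf Eg_+-\mathbf Eg_-=1$ and $V_g\le V+\eta$ throughout the interval.

The estimator has three steps.

1. *Find the interval.* If the rescaled source tends to $x$, then $\mathbf d/(\mu L)$ tends in probability to the vector of differences of distances from $x$ to the leaves. This vector is a continuous injective function of $x$. So the interval containing $x$ is identified with probability tending to one.
2. *Estimate the position.* Read $\Sigma g$ in each cascade, average, and subtract the known constant. The result $Z$ has mean equal to the true position $k$, and $(Z-k)/\sqrt L$ converges in law to $\mathcal N(0,V_g(x)/C)$.
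3. *Round.* Read $k\bmod q$ using (8). Add to $Z$ independent $\mathcal N(0,\eta L)$ noise, and output the nearest integer in that residue class.

Let $\varphi_\eta$ be the $\mathcal N(0,\eta)$ density. Given the data, and if step 1 succeeds, step 3 succeeds with probability
$$\frac q{\sqrt L}\Big[\varphi_\eta\Big(\frac{Z-k}{\sqrt L}\Big)+o(1)\Big],$$
where the $o(1)$ is uniform. Since $\varphi_\eta$ is bounded and continuous, $\sqrt L$ times the success probability tends to $q/\sqrt{2\pi(V_g(x)/C+\eta)}$. Sum over $k$, apply Fatou's lemma, and let $\eta\to0$:
$$\liminf\frac{NP_{\rm loc}}{\sqrt L}\ge q\sqrt C\int\frac{dx}{\sqrt{2\pi V(x)}}.$$
By (1) the integral is finite. By concavity, $V>0$ inside every segment.

*Upper bound.* Fix $x$ inside segment $i$ and positions $k_L$ with $k_L/L\to x$. Let $\mathbf n$ be the corresponding vector of edge counts, so that $n_\tau/L\to w_\tau(x)>0$.

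*Lemma 2:* Let $f_L:\mathbb R^{K-1}\to[-1,1]$ be Borel functions, and put
$$\delta_L=\sqrt L\,(Q_{\mathbf n+q\mathbf z}f_L-Q_{\mathbf n}f_L),\qquad g_{L,\tau}(\theta)=\sqrt L\,\big(\mathbf E[f_L(Y_{\mathbf n})\mid\theta_{\tau,1}=\theta]-Q_{\mathbf n}f_L\big).$$
Every subsequence has a further subsequence along which $\delta_L\to\delta$ and $g_{L,\tau}\to g_\tau$ weakly in $L^2(\nu)$, with
$$\delta^2V(x)\le q^2V_g(x).$$

*Proof.* For each $j\in\mathbb Z$, put $\delta^j_L=\sqrt L\,(Q_{\mathbf n+jq\mathbf z}f_L-Q_{\mathbf n}f_L)$. Define $g^j_{L,\tau}$ like $g_{L,\tau}$, with $\mathbf n+jq\mathbf z$ in place of $\mathbf n$. By (6), $\delta_L^j$ is bounded in $L$.

Consider the orthogonal Hoeffding decomposition [10] of $f_L(Y_{\mathbf n+jq\mathbf z})$. By symmetry among the delays of each piece, a component that involves $r$ given delays has at least $c_rL^r$ copies of equal norm. Its squared norm is therefore $O(L^{-r})$. In particular, $g^j_{L,\tau}$ is bounded in $L^2(\nu)$. By a diagonal argument, we may assume that $\delta^j_L\to\delta^j$ and $g_{L,\tau}^j\to g^j_\tau$ weakly, for all $j$ and $\tau$. The limits $g^j_\tau$ have mean zero, and $\delta^0=0$.

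*Step 1: the limits are functions of the sum.* Fix an integer vector $\mathbf m$, possibly with negative entries. Call $j$ admissible if $\mathbf m+jq\mathbf z\ge0$, and suppose there is at least one such $j$. There are only finitely many. For large $L$ put
$$u_L(y)=\sqrt L\,\big(\mathbf Ef_L(y+Y_{\mathbf n-\mathbf m})-Q_{\mathbf n}f_L\big).$$
For admissible $j$, evaluating $u_L$ at $Y_{\mathbf m+jq\mathbf z}$ amounts to conditioning $f_L(Y_{\mathbf n+jq\mathbf z})$ on a fixed number of its delays. The bound on the components with $r\ge2$ gives
$$u_L(Y_{\mathbf m+jq\mathbf z})=\delta_L^j+\Sigma_{\mathbf m+jq\mathbf z}\,g_L^j+O(L^{-1/2})\quad\text{in }L^2.$$
So $u_L$ is bounded in $L^2(\sum_jQ_{\mathbf m+jq\mathbf z})$, the sum being over admissible $j$. Let $U_{\mathbf m}$ be a Borel version of a weak limit point. Composition with $Y_{\mathbf m+jq\mathbf z}$ is a bounded linear map, hence weakly continuous. Therefore
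$$U_{\mathbf m}(Y_{\mathbf m+jq\mathbf z})=\delta^j+\Sigma_{\mathbf m+jq\mathbf z}\,g^j\quad\text{a.s., for every admissible }j. \tag{9}$$

*Step 2: $g^j$ does not depend on $j$.* By the definition of $q$, there is a count vector $\mathbf b$ such that $Q_{\mathbf b}$ and $Q_{\mathbf b+q\mathbf z}$ dominate a common nonzero measure $\omega$. Fix $j$ and $\tau$, and take $\mathbf m=\mathbf b-jq\mathbf z$. Subtracting (9) for $\mathbf m$ from (9) for $\mathbf m+\mathbf e_\tau$ gives
$$U_{\mathbf m+\mathbf e_\tau}(y+\theta\mathbf v_\tau)-U_{\mathbf m}(y)=g_\tau^j(\theta)\quad\text{for }Q_{\mathbf b}\otimes\nu\text{-a.e. }(y,\theta).$$
Using the index $j+1$ instead, the same left side equals $g_\tau^{j+1}(\theta)$ almost everywhere for $Q_{\mathbf b+q\mathbf z}\otimes\nu$. Both identities hold $\omega\otimes\nu$-almost everywhere. Hence $g^{j+1}=g^j$, and all these families equal $g=g^0$.

*Step 3: $\delta^j$ is linear in $j$.* By (9), there are Borel functions $W,W'$ with $W(Y_{\mathbf b})=\Sigma_{\mathbf b}g$ and $W'(Y_{\mathbf b+q\mathbf z})=\Sigma_{\mathbf b+q\mathbf z}g$. With $\mathbf m$ as in Step 2,
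$$\delta^j+W=U_{\mathbf m}=\delta^{j+1}+W'\qquad\omega\text{-a.e.}$$
Since $W$ and $W'$ do not depend on $j$, neither does $\delta^{j+1}-\delta^j$. So $\delta^j=j\delta$, where $\delta=\delta^1$.

*Step 4: a readable family.* Let $\hat g$ be $g$ with the constant $\delta/q$ added to $g_+$. By (9),
$$\Sigma_{\mathbf m+jq\mathbf z}\,\hat g=U_{\mathbf m}(Y_{\mathbf m+jq\mathbf z})+m_+\delta/q$$
for all admissible $j$. Thus one function serves a whole residue class. By (8), the functions for different classes can be patched together on disjoint Borel sets. So $\hat g$ is readable, and $\mathbf E\hat g_+-\mathbf E\hat g_-=\delta/q$. If $\delta\ne0$, then $(q/\delta)\hat g$ competes in (2), which gives the claimed inequality. If $\delta=0$ there is nothing to prove. ∎

Put $P=Q_{\mathbf n}$ and $P'=Q_{\mathbf n+q\mathbf z}$. Choose $F_L$ with $|F_L|\le1$ that attains $T_L=\mathrm{TV}(P^{\otimes C},P'^{\otimes C})$. For $1\le h\le C$, let $f_L^{(h)}$ be $F_L$ averaged under $P$ over all cascades except the $h$-th. Replace $P$ by $P'$ one cascade at a time. Since $\mathrm{TV}(P,P')=O(L^{-1/2})$, we get
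$$2T_L=\sum_h\big(P'f_L^{(h)}-Pf_L^{(h)}\big)+O(1/L).$$
Start from a subsequence attaining $\limsup\sqrt L\,T_L$, and apply Lemma 2 to each $f_L^{(h)}$. Denote the limits by $\delta_h$ and $g^{(h)}$, and put $V_*=\sum_hV_{g^{(h)}}(x)$.

Let $H_L=L^{-1/2}\sum_h\Sigma_{\mathbf n}g^{(h)}$, where the $h$-th term uses the delays of cascade $h$. By weak convergence,
$$\mathbf E[F_LH_L]=\sum_{h,\tau}\frac{n_\tau}L\big\langle g^{(h)}_{L,\tau},g^{(h)}_\tau\big\rangle\to V_*.$$
On the other hand, $\mathbf E[F_LH_L]\le\mathbf E|H_L|$. The right side tends to $\sqrt{2V_*/\pi}$, by the central limit theorem and boundedness in $L^2$. Hence $V_*\le2/\pi$.

Lemma 2 and the Cauchy–Schwarz inequality now give
$$\limsup\sqrt L\,T_L=\frac12\sum_h\delta_h\le\frac q2\sqrt{\frac{CV_*}{V(x)}}\le q\sqrt{\frac C{2\pi V(x)}}.$$

Divide (7) by $\sqrt L$, and write the inner sum as an integral over $x$, with $k=\lfloor xL\rfloor$. By (6), the integrand on segment $i$ is at most a constant times $\min(x,\ell_i-x)^{-1/2}$, which is integrable. The reverse Fatou lemma gives the upper bound in (3). ∎

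### S3. Proof of Proposition 3

Let $S_n$ be a sum of $n$ delays, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use three classical results.

- *Prokhorov* [11]. Under the hypothesis of (a), $(S_n-n\mu)/(\sigma\sqrt n)$ converges to $\mathcal N(0,1)$ in total variation.
- *Stone* [12]. If $\nu$ is non-lattice and $w>0$ is fixed, then $\sigma\sqrt n\,\mathbf P(|S_n-n\mu-y|<w)=2w\varphi(y/\sigma\sqrt n)+o(1)$, uniformly in $y$. The same holds with $\le w$.
- *Kolmogorov–Rogozin* [13]. A sum of $n$ independent delays with arbitrary fixed signs lies in any given interval of length $w$ with probability at most $c(\nu,w)/\sqrt n$.

For a source at position $k$ of segment $i$, let $\boldsymbol\mu_k$ and $\boldsymbol\Lambda$ be the mean and covariance of $\mathbf d$. The matrix $\boldsymbol\Lambda$ does not depend on the source, and $\boldsymbol\mu_{k+1}-\boldsymbol\mu_k=2\mu\mathbf v_+$. Moreover,
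$$\frac1{\mathbf v_+^{\rm T}\boldsymbol\Lambda^{-1}\mathbf v_+}=\min\{\mathbf c^{\rm T}\boldsymbol\Lambda\mathbf c:\langle\mathbf c,\mathbf v_+\rangle=1\}\sim\sigma^2R_iL. \tag{10}$$

(a) By Prokhorov's theorem, $\mathrm{TV}(\nu_{n,n},\nu_{n+1,n-1})\to0$, so $q=1$. Applied to each piece, the theorem also shows that the law of $\mathbf d$ is within $o(1)$ of $\mathcal N(\boldsymbol\mu_k,\boldsymbol\Lambda)$ in total variation, when $k/L$ tends to an inner point $x$.

Put $V_0=\sigma^2R_i/(4\mu^2)$. By (10), the distance between the laws for positions $k$ and $k+\lfloor\sqrt L\rfloor$ tends to $2\Phi(1/(2\sqrt{V_0}))-1$. Now take any $g$ that competes in (2), and threshold $\Sigma g$ at the midpoint of its two means. This test shows that the limit is at least $2\Phi(1/(2\sqrt{V_g(x)}))-1$. So $V_g(x)\ge V_0$. Hence $V=V_0$ and $G=1$.

(b) The law $\nu_{a,b}$ is carried by $(a-b)a_0+\Gamma$, so an overlap with shift $j$ forces $2ja_0\in\Gamma$. Conversely, suppose $2ja_0$ is a sum of $m$ differences of atoms. Then $\nu_{m+j,m}$ and $\nu_{m,m+j}$ both have an atom at $ja_0$. This identifies $q$.

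Let $q<\infty$ and let $g$ be readable. Write $[\tau]$ for the segment containing piece $\tau$, and $M$ for the number of segments. For each atom $\theta$, assign the value $g_\tau(\theta)$ to the element $(\theta\mathbf v_\tau,\mathbf e_{[\tau]})$ of the group $\mathbb R^{K-1}\times\mathbb Z^M$.

Two equal finite sums of such elements describe two delay configurations of positive probability, with the same $\mathbf d$ and the same number of edges in each segment. By readability, they receive the same total value. So the assignment extends to a homomorphism on the subgroup these elements generate. Since $\mathbb R$ is divisible, it extends to the whole group. Thus
$$g_\tau=h_\tau+\beta_{[\tau]},\qquad h_\tau=\sum_p[\mathbf v_\tau]_p\,\chi_p,$$
with additive maps $\chi_p$ and constants $\beta_{[\tau]}$. The piece ending at $o_{p+1}$ has $h_\tau=\chi_p$, so $\chi_p\in L^2(\nu)$.

The normalization in (2) reads $2\mathbf Eh_+=1$. The variable $h_+(\theta)$ cannot be a nonzero constant, because $2qa_0\in\Gamma$. Expand the centred $h_\tau$ in an orthonormal basis of $L^2(\nu)$. Each coefficient, as a function of $\tau$, is a flow. Thomson's principle gives
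$$V_g(x)\ge R_i\operatorname{Var}h_+\ge R_i/(4\gamma^2).$$

Conversely, let $I_\tau=\langle\mathbf c,\mathbf v_\tau\rangle$ be the optimal flow, and take $g_\tau=I_\tau\chi/(2\mathbf E\chi)$. Its sum is $\sum_pc_p\chi(d_p)/(2\mathbf E\chi)$. This is a Borel function on the countable set of possible values of $\mathbf d$, so $g$ is readable. Optimizing over $\chi$ gives $V(x)=R_i/(4\gamma^2)$, and (5) follows.

(c) Averaging the cascades replaces $\nu$ by the law of an average of $C$ delays, which is non-lattice if $\nu$ is. So we may take $C=1$. The estimator of [1] minimizes $(\mathbf d-\boldsymbol\mu_s)^{\rm T}\boldsymbol\Lambda^{-1}(\mathbf d-\boldsymbol\mu_s)$ over the nodes $s$. Put
$$Z=\frac{\mathbf v_+^{\rm T}\boldsymbol\Lambda^{-1}(\mathbf d-\boldsymbol\mu_k)}{\mathbf v_+^{\rm T}\boldsymbol\Lambda^{-1}\mathbf v_+}.$$
An inner node $k$ beats the rest of its segment if $|Z|<\mu$, and loses if $|Z|>\mu$.

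The variable $Z$ is a weighted sum of centred delays, with weights $\pm1$ on segment $i$. Its variance is given by (10). The Kolmogorov–Rogozin inequality gives $\mathbf P(|Z|\le\mu)=O(L^{-1/2})$, uniformly in $k$. This proves the first claim.

Now let $\nu$ be non-lattice, and let $k/L$ tend to an inner point. Condition on the delays outside piece $+$, and apply Stone's theorem to that piece. The central limit theorem for the other pieces then gives
$$\mathbf P(|Z|<\mu)\sim\mathbf P(|Z|\le\mu)\sim\frac{2\mu}{\sqrt{2\pi\sigma^2R_iL}}.$$
The matrix $\boldsymbol\Lambda/L$ has a positive definite limit, and nodes of other segments have means at distance of order $L$ from $\boldsymbol\mu_k$. Such a node can win only if $|\mathbf d-\boldsymbol\mu_k|\ge cL$, which has probability $O(1/L)$ by Chebyshev's inequality. Summing over $k$ by dominated convergence gives (4). ∎

*The examples.* When all atoms are rational, every additive $\chi$ is proportional to the identity on them, so $G=q$.

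For $\{1,2,\pi\}$, the possible values of $\chi$ are $(u,2u,t)$ with $u,t$ arbitrary. The maximum of $(\mathbf E\chi)^2/\mathbf E\chi^2$ is $(9/5+1)/3=14/15$, so $\gamma^2=14$.

For a law without atoms, take $\theta=\sqrt2+\sum_{j\ge1}\xi_j2^{-j!}$, with independent fair bits $\xi_j$. An overlap with nonzero shift would express a nonzero integer multiple of $\sqrt2$ as $\sum_j c_j2^{-j!}$ with bounded integers $c_j$. Liouville's inequality forbids this, so $q=\infty$.

### S4. Proof of Proposition 4

Let $n=N-1$ and $d=t_2-t_1$. The upper bound is trivial for small $n$, so assume $n\ge4$ in its proof.

For source $k$, the density of the observation at $y$ is at most $\varepsilon^{-1}\mathbf P(|d-y|\le1)$. By Kolmogorov–Rogozin, this probability is at most $c/\sqrt n$.

Put $t=|y-\mathbf Ed|$, and split $d-\mathbf Ed$ into two independent halves. If $t\ge2$ and $|d-y|\le1$, one half has absolute value at least $t/4$. Apply Chebyshev's inequality to that half and Kolmogorov–Rogozin to the other. Altogether, the density is at most
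$$\frac c{\varepsilon\sqrt n}\min\Big(1,\frac n{t^2}\Big).$$
All the means lie in $[-\mu n,\mu n]$. The maximum of the densities over $k$ therefore has integral at most $c\sqrt n/\varepsilon$, which is the upper bound.

For delays uniform on $\{1,\sqrt2\}$, put $\alpha=\sqrt2-1$. Then $d=n-2k+\alpha Y$, where $Y$ is an integer with mean $(n-2k)/2$ and variance $n/4$. Given the observation $y$, list the integer pairs $(k,Y)$ with $0\le k\le n$ and
$$|Y-(n-2k)/2|\le\sqrt n,\qquad y-\varepsilon\le n-2k+\alpha Y\le y.$$
By Chebyshev's inequality, the true pair is listed with probability at least $3/4$.

Every listed pair satisfies $|(2+\alpha)Y-y|\le2\sqrt n+1$. So the listed values of $Y$ lie in an interval of length $3\sqrt n$. Two distinct listed pairs have $Y\ne Y'$, and $(Y-Y')\sqrt2$ is within $\varepsilon$ of an integer. For $j\neq0$, the distance from $j\sqrt2$ to the integers is at least $1/(4|j|)$. Hence $|Y-Y'|\ge1/(4\varepsilon)$.

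The list therefore has at most $1+12\varepsilon\sqrt n$ entries. Choosing one uniformly at random gives the lower bound. ∎
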